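# Breakdown without outliers: when does the minimum S-divergence normal fit exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $S$-divergences with $\alpha>0>\lambda$ have been recommended in preference to the power divergence and density power divergence families. We show that the corresponding estimators of a multivariate normal mean and covariance can fail to exist at uncontaminated log-concave data. For data with independent log-concave components, we determine exactly the tuning parameters and dimensions at which this can happen. The key is a sharp lower bound: among univariate log-concave laws, the exponential is the farthest from the normal family in Hellinger distance and in every Rényi divergence of order in $(0,1)$. For general log-concave data we bound the critical tuning parameters from both sides. We also show that their slope at the maximum likelihood point is determined exactly by the entropic slicing constant.

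*Keywords:* breakdown; Hellinger distance; log-concave density; Rényi divergence; $S$-divergence; slicing problem

## 1. Introduction

Ghosh, Harris, Maji, Basu and Pardo [9] embedded the power divergence (PD) family [5] and the density power divergence (DPD) family [1] in the two-parameter family of $S$-divergences. The best performers in their low-dimensional simulations often belong to neither subfamily. They recommend $\alpha$ near $0.5$, or near $0.25$ for simple models, with $-0.7\le\lambda\le-0.3$. Following Tamura and Boos [18], they also use the line $\lambda=-1/2$ to estimate multivariate location and covariance. Under a boundedness condition they obtain, at the model, a breakdown bound that is free of the dimension. Roy et al. [16, 17] have since given breakdown bounds for wider classes of divergences.

Outside the model, the results of [9] for continuous data (Theorems 4.5 and 8.8 there) presuppose that a best fitting parameter exists. We ask how far this assumption can be removed for the normal model. Log-concave densities are a favourable test case, since they are unimodal and have exponentially decaying tails. Our findings are as follows. Throughout, the exponents $A$ and $B$ of the divergence are positive.

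1. Among members with $\lambda\le0$, those that have a normal fit at every density in $L^{1+\alpha}$, in every dimension, are precisely the PD and DPD members (Corollary 2.3).
2. We find the sharp lower bound for the affinity between a univariate log-concave density and the normal family. Only exponential laws attain it (Theorem 3.1).
3. For $0<\alpha<1$ and $\lambda<0$, this gives the exact range of $(\alpha,\lambda,p)$ in which every $p$-variate law with independent log-concave components has a fit (Theorem 4.1). At $(\alpha,\lambda)=(0.25,-0.7)$ the first failure is in dimension 5, and at $(0.5,-0.5)$ it is in dimension 53. In higher dimensions the estimating equation loses all its roots.
4. For the whole log-concave class, we give a sufficient condition for existence in all dimensions and prove that it is sharp to first order as $(\alpha,\lambda)\to(0,0)$ (Theorem 4.2). Away from that point a gap remains between our necessary and sufficient conditions.

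The closest precursor of Theorem 3.1 is the theorem of Melbourne, Nayar and Roberto [13] that the exponential law minimizes entropy among log-concave laws of given variance. It is the limiting case of order one of our inequality. A recent preprint [14] proves the entropy inequality in all dimensions. Neither result gives the sharp constant at any order below one, and these are the orders that govern the $S$-divergence.

Section 2 reduces existence to an inequality for an affinity. Section 3 states the extremal theorem, and Section 4 applies it. Section 5 gives numerical values, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. The S-divergence under the normal model

### 2.1. The normal affinity

Let $0\le\alpha\le1$, and put

$$s=1+\alpha,\qquad A=1+\lambda(1-\alpha),\qquad B=s-A,\qquad c=1-A .$$

We assume $A,B>0$. For densities $g,f\in L^s(\mathbb R^p)$, the $S$-divergence is

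$$S(g,f)=\frac1A\int f^s-\frac{s}{AB}\int f^Bg^A+\frac1B\int g^s .$$

The PD family is $\alpha=0$ and the DPD family is $A=1$. Let $f_\theta$ be the normal density with parameter $\theta=(\mu,\Sigma)$, where $\Sigma$ is positive definite. We say that *the fit exists at $g$* if $\theta\mapsto S(g,f_\theta)$ attains its infimum. The recommended tuning parameters lie in the region

$$\Omega=\{(\alpha,\lambda):0<\alpha<1,\ -1/(1-\alpha)<\lambda<0\},$$

in which $0<A<1$ and $B=\alpha+c$.

For $0<A<1$ and any density $g$, define the *normal affinity*

$$\rho_A(g)=\sup_\theta\int g^Af_\theta^{\,c}.$$

Thus $-c^{-1}\log\rho_A(g)$ is the Rényi divergence of order $A$ from $g$ to the normal family. It is invariant under nonsingular affine transformations.

**Lemma 2.1.** *Let $0<A<1$.*

(a) *For each $\delta>0$, the set $\{\theta:\int g^Af_\theta^c\ge\delta\}$ is compact. In particular, the supremum is attained, and $\rho_A(g)<1$ unless $g$ is normal.*

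(b) *For any densities $g_1,g_2,f$, we have $|\int g_1^Af^c-\int g_2^Af^c|\le\|g_1-g_2\|_1^A$. Hence $\rho_A$ is continuous in $L^1$.*

(c) *For densities in any two dimensions, $\rho_A(g_1\otimes g_2)=\rho_A(g_1)\rho_A(g_2)$.*

### 2.2. An existence criterion

The next result is an elementary reduction. The ratio $\int f^Bg^A/\int f^s$ on which it rests, and the constant $B/s$, also occur in the breakdown analysis of [17]. On $\Omega$, set

$$\kappa=s^{1/2}(c/B)^{c/2}.\tag{1}$$

**Proposition 2.2.** *Let $(\alpha,\lambda)\in\Omega$ and let $g\in L^s(\mathbb R^p)$ be a density.*

(a) *The fit exists at $g$ if and only if $\kappa^p\rho_A(g)\ge B/s$. When it does not exist, $\det\Sigma\to\infty$ along every minimizing sequence.*

(b) *If $\kappa^p\rho_A(g)\le\alpha/s$, then $S(g,f_{(\mu,t\Sigma)})$ has a negative derivative in $t$ for all $\mu,\Sigma$ and $t>0$. The estimating equation then has no root.*

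**Corollary 2.3.** *The fit exists for every $p$ and every density in $L^s(\mathbb R^p)$ if and only if $\alpha=0$ or $A\ge1$.*

By Lemma 2.1(b), strict inequalities in Proposition 2.2 pass from the functional to the minimum $S$-divergence estimator (MSDE).

**Corollary 2.4.** *Let $(\alpha,\lambda)\in\Omega$, and let the densities $\hat g_n\in L^s$ satisfy $\|\hat g_n-g\|_1\to0$ almost surely. Almost surely, for all large $n$, the MSDE based on $\hat g_n$ exists if $\kappa^p\rho_A(g)>B/s$ and does not exist if $\kappa^p\rho_A(g)<B/s$. Likewise, its estimating equation has no root if $\kappa^p\rho_A(g)<\alpha/s$.*

This covers kernel estimates from an i.i.d. sample whenever the kernel is a bounded density and the bandwidths satisfy $h_n\to0$ and $nh_n^p\to\infty$ [6].

**Remark 2.1.** The two negative conclusions also hold for the smoothed-model estimator of [8] with a Gaussian kernel of fixed bandwidth $h$, with $g$ replaced by its smoothed version. That estimator only restricts the normal model to $\Sigma\succ h^2I$, which affects neither argument.

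## 3. The least normal log-concave density

Proposition 2.2 calls for a lower bound on $\rho_A$. Let $\phi$ and $\Phi$ denote the standard normal density and distribution function.

**Theorem 3.1.** *Let $0<A<1$ and $c=1-A$. There is a unique real $z$ such that*

$$u=\phi(z)/\Phi(z),\qquad m=z+u,\qquad um=A.\tag{2}$$

*Every log-concave density $g$ on $\mathbb R$ satisfies*

$$\rho_A(g)\ \ge\ \rho^*(A):=\frac1A\left(\frac{m^2}{2\pi c}\right)^{c/2}e^{-m^2/2}.\tag{3}$$

*Equality holds if and only if $g$ is an affine image of the one-sided exponential density.*

For example, every log-concave density on the line has Hellinger affinity at least $\rho^*(1/2)\approx0.895$ with some normal density, and this constant cannot be improved.

**Remark 3.1.** Let $D(g)$ be the Kullback–Leibler divergence from a log-concave $g$ to the normal density with the same mean and covariance. We show in Section A.4 that

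$$-c^{-1}\log\rho_A(g)\ \uparrow\ D(g)\qquad\text{as }A\uparrow1.\tag{4}$$

Letting $A\uparrow1$ in Theorem 3.1 therefore gives $D(g)\le\frac12\log(2\pi/e)$ on the line, which is the inequality of [13].

For $A<1$, the nearest normal density is not determined by the mean and variance of $g$. Our proof begins with a decreasing rearrangement, as in [13], and then identifies the minimizer from its optimality conditions.

## 4. Existence at log-concave densities

### 4.1. Independent components: the exact boundary

Let $\mathcal I_p$ be the class of densities of $UX+v$, where $U$ is a nonsingular matrix and $X$ has $p$ independent log-concave coordinates. On $\Omega$, define

$$r(\alpha,\lambda)=\kappa\rho^*(A)=\frac{\sqrt{1+\alpha}}{A}\left(\frac{m^2}{2\pi B}\right)^{(1-A)/2}e^{-m^2/2},\tag{5}$$

where $m$ is given by (2).

**Theorem 4.1.** *Let $(\alpha,\lambda)\in\Omega$ and $r=r(\alpha,\lambda)$. The fit exists at every member of $\mathcal I_p$ if and only if $r^p\ge B/s$. In particular:*

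(a) *If $r\ge1$, the fit exists throughout $\mathcal I_p$ for every $p$.*

(b) *If $r<1$, the first dimension in which it can fail is*

$$p^*(\alpha,\lambda)=\left\lfloor\frac{\log(s/B)}{\log(1/r)}\right\rfloor+1.\tag{6}$$

*For every $p\ge p^*$ it fails at the product of $p$ exponential densities. If moreover $r^p\le\alpha/s$, the estimating equation at that density has no root.*

*Proof.* By affine invariance, Lemma 2.1(c) and Theorem 3.1, the minimum of $\rho_A$ over $\mathcal I_p$ is $\rho^*(A)^p$. The product of exponentials attains it. Now apply Proposition 2.2. ∎

**Remark 4.1.** Failure requires neither skewness nor a discontinuous density. For fixed $A$, we have $\kappa\to1$ as $\alpha\downarrow0$. Hence any bounded non-normal univariate density $g_1$ has $\kappa\rho_A(g_1)<1$ for all small $\alpha>0$. The fit then fails at $g_1^{\otimes p}$ for large $p$, although it exists at $\alpha=0$. The exponential decay of affinities under products is classical; see [12] for a recent use with log-concave laws.

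### 4.2. General log-concave densities

Define the entropic slicing constant

$$D_*=\sup\{D(g)/p:\ p\ge1,\ g\text{ a log-concave density on }\mathbb R^p\}.$$

The statement $D_*<\infty$ is the entropic form [2] of the slicing theorem of Klartag and Lehec [11]. The exponential law shows that $D_*\ge\frac12\log(2\pi/e)$. The preprint [14] proves that every log-concave density on $\mathbb R^p$ has entropy at least $p+\frac12\log\det\operatorname{Cov}(g)$. Equivalently,

$$D_*=\tfrac12\log(2\pi/e).\tag{7}$$

We use (7) only to obtain numerical values. Let $\tau_*>0$ solve

$$\tau_*-\log(1+\tau_*)=2D_* .$$

Under (7), $\tau_*\approx1.904$.

**Theorem 4.2.**

(a) *If $(\alpha,\lambda)\in\Omega$ and*

$$\log(1+\alpha)\ \ge\ c\,\{2D_*+\log(1+\alpha/c)\},\tag{8}$$

*then the fit exists at every log-concave density in every dimension.*

(b) *Let $(\alpha_j,\lambda_j)\in\Omega$ tend to $(0,0)$, with $\alpha_j/|\lambda_j|\to\tau\in(0,\infty)$. If $\tau>\tau_*$, then (8) holds for all large $j$. If $\tau<\tau_*$, then for every large $j$ there is a log-concave density, in some dimension, at which the fit does not exist and the estimating equation has no root.*

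Finding the critical ratio $\alpha/|\lambda|$ near maximum likelihood is thus equivalent to finding the sharp entropic slicing constant.

## 5. Consequences for the tuning parameters

Table 1 gives numerical evaluations of (5) and (6) over the range recommended in [9]. The entry $\infty$ means that $r\ge1$.

**Table 1.** The first dimension in which the fit can fail for independent log-concave components

| $\lambda$ | $\alpha=0.25$ | $\alpha=0.4$ | $\alpha=0.5$ |
|---|---|---|---|
| $-0.3$ | 22 | $\infty$ | $\infty$ |
| $-0.5$ | 9 | 15 | 53 |
| $-0.7$ | 5 | 7 | 12 |

The pair $(0.4,-0.7)$, which is the best performer in Table 6 of [9], has no fit at seven independent exponential variables. At $(0.5,-0.5)$ we have $\log r\approx-0.013085$, and the estimating equation at the exponential product has no root from dimension 84 onwards. By Corollary 2.4, a larger sample does not remove either failure.

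Consider next the $S$-Hellinger line $\lambda=-1/2$, on which $A\ge1/2$ and $m<1.04$. Section A.3 shows that

$$\frac{d}{d\alpha}\log r(\alpha,-1/2)=\frac14\log\frac{2\pi A}{em^2}>0.\tag{9}$$

The equation $r=1$ has its root at $\alpha\approx0.533$. This is the exact threshold for existence in all dimensions with independent log-concave components. Under (7), condition (8) holds on this line for $\alpha\ge0.58$. For the whole log-concave class, only the values of $\alpha$ between these two numbers remain undecided.

## 6. Concluding remarks

The members of $\Omega$ give up a property that both parent families have: a normal fit at every admissible density. Dimension-free stability at the model does not extend to log-concave data when $r(\alpha,\lambda)<1$, and this region includes much of the recommended range. When the data have independent log-concave components, the condition $r(\alpha,\lambda)^p\ge B/s$ is the exact safeguard, and it can be imposed on any rule for selecting the tuning parameters.

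We have not proved that $\rho_A(g)\ge\rho^*(A)^p$ for all log-concave $g$ on $\mathbb R^p$. That inequality would make Theorem 4.1 exact for the whole class. By (4), it would also imply (7).

## Appendix: Proofs

### A.1. Proof of Lemma 2.1

Part (b) follows from $|a^A-b^A|\le|a-b|^A$ and Hölder's inequality. The same argument in the second variable shows that $\int g^Af_\theta^c$ is continuous in $\theta$.

For (a), let $G$ and $F_\theta$ be the corresponding laws. For every Borel set $E$, Hölder's inequality gives

$$\int g^Af_\theta^c\le G(E)^A+F_\theta(\mathbb R^p\setminus E)^c.\tag{10}$$

Suppose that $\theta_n$ leaves every compact set. Along a subsequence, either the least eigenvalue of $\Sigma_n$ tends to zero, or $F_{\theta_n}$ gives vanishing mass to every fixed ball. In the first case take for $E_n$ slabs of vanishing width. In the second take the complements of slowly growing balls. In both cases we can arrange $G(E_n)\to0$ and $F_{\theta_n}(E_n)\to1$, so the affinity tends to zero. This proves compactness. The last assertion of (a) is the equality case of Hölder's inequality.

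For (c), write a normal density as $f(x)f(y\mid x)$. Both factors are normal, so integrating first over $y$ and then over $x$ gives the upper bound $\rho_A(g_2)\rho_A(g_1)$. The product of the two optimal normal densities attains it. ∎

### A.2. Proofs of Proposition 2.2 and Corollary 2.3

Put $J(\theta)=S(g,f_\theta)-B^{-1}\int g^s$. We first show, for any $A,B>0$, that *$J$ attains its infimum if it takes a negative value*. With $N=\|f_\theta\|_s$,

$$J(\theta)=\frac{N^s}{A}-\frac{s}{AB}N^B\|g\|_s^A\,a(\theta).$$

Here $a(\theta)\le1$ is the affinity of order $A/s$ between $g^s/\int g^s$ and $f_{(\mu,\Sigma/s)}$. If $J(\theta)\le-\delta<0$, then $N$ is bounded above, and hence $a(\theta)$ is bounded away from zero. Lemma 2.1(a) and continuity give the claim.

Now let $(\alpha,\lambda)\in\Omega$ and $\tilde\theta=(\mu,c\Sigma/B)$. Direct calculation gives

$$\int f_\theta^s=s^{-p/2}\det(2\pi\Sigma)^{-\alpha/2},\qquad \frac{f_\theta^B}{\int f_\theta^s}=\kappa^pf_{\tilde\theta}^{\,c}.$$

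Consequently

$$J(\theta)=\frac{\int f_\theta^s}{A}\left\{1-\frac sB\kappa^p\int g^Af_{\tilde\theta}^{\,c}\right\}.$$

If $\kappa^p\rho_A(g)>B/s$, then $J$ takes a negative value. If equality holds, then $J\ge0$ and the value zero is attained. If $\kappa^p\rho_A(g)<B/s$, then $J$ lies between two positive multiples of $(\det\Sigma)^{-\alpha/2}$. This proves part (a) of the proposition.

For part (b), let $Q=(x-\mu)^T\Sigma^{-1}(x-\mu)$. Then

$$\frac{d}{dt}J(\mu,t\Sigma)\Big|_{t=1}=\frac{s}{2A}\int(f_\theta^s-f_\theta^Bg^A)(Q-p)<\frac{sp}{2A}\left\{\kappa^p\rho_A(g)-\frac\alpha s\right\}\int f_\theta^s .$$

We used $\int f_\theta^sQ=(p/s)\int f_\theta^s$ and $\int f_\theta^Bg^AQ>0$. Since $\Sigma$ is arbitrary, (b) follows.

We turn to the corollary. For $\alpha=0$, existence is Lemma 2.1(a). For $A\ge1$, take $\theta=(0,\sigma^2I)$, so that

$$\frac{\int f_\theta^Bg^A}{\int f_\theta^s}=s^{p/2}(2\pi\sigma^2)^{p(A-1)/2}\int e^{-B|x|^2/(2\sigma^2)}g^A .$$

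As $\sigma\to\infty$, this tends to $s^{p/2}$ if $A=1$ and to infinity if $A>1$. Both limits exceed $B/s$, so $J$ takes a negative value.

The remaining parameters form $\Omega$. Let $g_1$ be uniform on $\bigcup_{j=1}^k[j,j+\delta]$, where $\delta<1$, and consider a normal law with mean $\mu$ and standard deviation $\sigma$. If $\sigma\ge\sqrt\delta$, it gives the support of $g_1$ mass at most $\delta(1+1/\sigma)\le2\sqrt\delta$. If $\sigma<\sqrt\delta$, use $E=[\mu-1,\mu+1]$ in (10). Thus

$$\rho_A(g_1)\le\max\{(2\sqrt\delta)^c,\ (3/k)^A+\delta^c\}.$$

This is less than $1/\kappa$ for suitable $k$ and $\delta$. The fit then fails at $g_1^{\otimes p}$ for large $p$. ∎

### A.3. Proof of Theorem 3.1

In this subsection $f_{\mu,\sigma}$ is the $N(\mu,c\sigma^2)$ density, so that $f_{\mu,\sigma}^c$ is a constant multiple of $\sigma^{-c}\phi((x-\mu)/\sigma)$. Put

$$\Lambda(\mu,\sigma)=\log\int g^Af_{\mu,\sigma}^c ,$$

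and let $\nu$ be the probability density proportional to $g^Af_{\mu,\sigma}^c$. The stationarity conditions for $\Lambda$ are

$$E_\nu X=\mu,\qquad \operatorname{Var}_\nu X=c\sigma^2.\tag{11}$$

We need the optimal normal density to be unique. The variance argument below is the one used for the (B)-theorem in [4]. A non-symmetric (B)-theorem for convex bodies appears in [15].

**Lemma A.1.** *If $g$ is a log-concave density on $\mathbb R$, then $\Lambda$ has exactly one stationary point, which is its maximizer.*

*Proof.* First let $\nu=e^{-W}$ be a density on a compact interval, with $W$ smooth and $W''\ge1$. For a polynomial $q$, set

$$y(x)=\frac1{\nu(x)}\int_x^\infty(q-Eq)\,\nu .$$

Then $y$ vanishes at both endpoints, and $W'y-y'=q-Eq$. Integration by parts gives $\operatorname{Var}q=E(yq')$ and also

$$\operatorname{Var}q=E(y'^2+W''y^2)\ge2\operatorname{Var}y+(Ey)^2 .$$

The last step uses the Poincaré inequality $\operatorname{Var}y\le Ey'^2$, which holds when $W''\ge1$ [3]. Writing $\operatorname{Var}q=2E(yq')-\operatorname{Var}q$ and completing squares, we obtain

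$$\operatorname{Var}q\le(Eq')^2+\tfrac12\operatorname{Var}q'.\tag{12}$$

Only moments enter (12). By smoothing and truncation, it therefore holds for every density $\nu\propto\phi h$ with $h$ integrable and log-concave.

Take a point at which $\partial_\mu\Lambda=0$, and change variables affinely so that it becomes $(0,1)$. Let $h=g^A$ and $v=E_\nu X^2$, and note that $E_\nu X=0$. If $x_0$ is a mode of $h$, the measure $(x-x_0)\,dh(x)$ is nonpositive and nonzero. Hence

$$0>\int\phi(x)(x-x_0)\,dh(x)=(v-1)\int\phi h .$$

So $\partial_\mu^2\Lambda=v-1<0$ at every such point. For each $\sigma$ there is thus a single stationary value $\mu(\sigma)$, which is the maximizer in $\mu$. It is real analytic in $\sigma$ by the implicit function theorem.

At the same normalized point, vary the parameters so that $(x-\mu)/\sigma=e^{\epsilon\gamma}x+\epsilon\beta$. The second derivative of $\Lambda$ at $\epsilon=0$ is

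$$\operatorname{Var}_\nu(\gamma X^2+\beta X)-\beta^2-2\gamma^2v ,$$

which is nonpositive by (12). Since $\partial_\mu\Lambda=0$ there, it follows that $t\mapsto\Lambda(\mu(e^t),e^t)$ is concave. This function is also analytic, and it tends to $-\infty$ at both ends by Lemma 2.1(a). Its derivative therefore has exactly one zero. ∎

The log-concave densities with mean zero and variance one have a common envelope $Ce^{-|x|/C}$ [10]. By Helly's selection theorem and dominated convergence, they form a compact subset of $L^1$. Affine invariance and Lemma 2.1(b) now show that $\rho_A$ attains its minimum over all log-concave densities. We identify the minimizers in five steps.

**Step 1: rearrangement does not increase $\rho_A$.** For $0<t<\sup g$, let the interval $\{g>t\}$ have midpoint $a_t$ and half-length $d_t$. The decreasing rearrangement $g^\downarrow$ has level sets $(0,2d_t)$. It is log-concave, because $d_t$ is concave in $\log t$.

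Let $(\mu,\sigma)$ be optimal for $g^\downarrow$. The level sets of $g$ are nested, so

$$|a_t-a_{t'}|\le|d_t-d_{t'}|\le|d_t-\mu|+|d_{t'}-\mu| .$$

The compact intervals with centres $a_t$ and radii $|d_t-\mu|$ thus intersect pairwise, and so they have a common point $\mu'$. That is,

$$|a_t-\mu'|\le|d_t-\mu|\qquad\text{for all }t.\tag{13}$$

The integral of a Gaussian function over an interval of fixed length strictly decreases as the midpoint moves away from the centre. Therefore

$$\int_{\{g>t\}}f_{\mu',\sigma}^c\ \ge\ \int_0^{2d_t}f_{\mu,\sigma}^c .$$

Integrating against $At^{A-1}dt$ gives $\rho_A(g)\ge\rho_A(g^\downarrow)$.

**Step 2: optimality conditions.** Let $g=e^{-V}$ be a minimizer that is nonincreasing on its support $(0,R)$, where $R\le\infty$. Values at endpoints will mean one-sided limits. Rescale so that the optimal parameter is $(\mu,1)$, and let $\nu$ be as in (11).

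Consider log-concave densities $g_\epsilon$, $\epsilon\ge0$, that converge to $g_0=g$ in $L^1$. Write $\Lambda_\epsilon$ for their log affinities, and suppose that $\partial_\epsilon\Lambda_\epsilon$ is jointly continuous in $\epsilon$ and the parameter. By Lemmas 2.1 and A.1, the optimal parameters $\theta_\epsilon$ converge to $\theta_0=(\mu,1)$. Since $g$ is a minimizer,

$$0\le\Lambda_\epsilon(\theta_\epsilon)-\Lambda_0(\theta_0)\le\Lambda_\epsilon(\theta_\epsilon)-\Lambda_0(\theta_\epsilon).$$

Hence $\partial_\epsilon\Lambda_\epsilon(\theta_0)\ge0$ at $\epsilon=0$.

Apply this to $g_\epsilon\propto ge^{-\epsilon w}$, where $w$ is $\pm x$, $\pm V$ or $(t-x)_+$. Each choice preserves log-concavity for small $\epsilon$, and the exponential tail bound on $g$ justifies differentiation under the integral. The derivative is $A(E_gw-E_\nu w)$. Thus

$$E_gX=E_\nu X,\qquad E_gV=E_\nu V,\qquad H(t):=\int_0^t(t-x)(g-\nu)\,dx\ge0 .$$

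Conditions of this form are familiar from log-concave projection [7]. Since $V$ is convex and nondecreasing,

$$V(x)=V(0)+V'(0)x+\int_{(0,R)}(x-t)_+\,dV'(t).$$

Together with $(x-t)_+=(t-x)_++x-t$, this gives $\int H\,dV'=0$. Consequently

$$H=0\quad\text{on the support of }dV'\text{ in }(0,R).\tag{14}$$

Next take $g_\epsilon\propto g\,1_{\{x>\epsilon\}}$. This gives $Ag(0)\ge\nu(0)$, and so $g(0)>\nu(0)$. Hence $H>0$ just to the right of zero, and by (14) $V$ is affine there. We may therefore also extend $g$ log-affinely to $(-\epsilon,0]$ and renormalize. This gives the reverse inequality, so

$$\nu(0)=Ag(0).\tag{15}$$

**Step 3: the minimizer is exponential or uniform.** Let $(0,b)$ be the largest initial interval on which $V$ is affine, and let $\ell\ge0$ be its slope. If $b=\infty$, then $g$ is exponential. Suppose that $b<\infty$. We claim that

$$\int_0^b(g-\nu)=0,\qquad\int_0^bx(g-\nu)=0.\tag{16}$$

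If $b=R$, this is already known. If $b<R$, then $b$ lies in the support of $dV'$. The nonnegative $C^1$ function $H$ then satisfies $H(b)=H'(b)=0$, which is (16).

On $(0,b)$ we have $g'=-\ell g$ and $\nu'=(\mu-x-A\ell)\nu$. Integrating these equations and using (15) and (16), we get

$$\nu(b)-Ag(b)=\int_0^b(\mu-x)\,\nu\ \ge\ 0 .$$

The inequality holds because $\nu$ has mean $\mu$, and it is strict unless $b=R$.

On $(0,b)$, the ratio $\nu/g$ is a constant multiple of $e^{-(x-\beta)^2/2}$ for some $\beta$. It equals $A$ at $0$ and is at least $A$ at $b$. Hence $\beta\ge b/2$, with equality only if $b=R$.

Put $y=x-b/2$. On $(-b/2,b/2)$,

$$g\propto e^{-\ell y},\qquad \nu\propto e^{-\ell y}\,e^{-y^2/2}\,e^{(\beta-b/2)y}.$$

For an even weight $k$, the mean of $y$ under the density proportional to $k(y)e^{-\ell y}$ is $-E\{Y\tanh(\ell Y)\}$. Here $Y$ has density proportional to $k(y)\cosh(\ell y)$ on $(0,b/2)$.

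Changing $k$ from $1$ to $e^{-y^2/2}$ makes $Y$ stochastically smaller. This raises the mean of $y$, strictly if $\ell>0$. The factor $e^{(\beta-b/2)y}$ raises it again, strictly if $\beta>b/2$. But by (16), $g$ and $\nu$ have the same conditional mean on this interval. Therefore $\ell=0$ and $\beta=b/2$. It follows that $b=R$ and that $g$ is uniform.

**Step 4: the uniform density is not a minimizer.** Place it on $[-d,d]$, with $d$ chosen so that its optimal parameter is $(0,1)$. Then $\nu$ is the standard normal density conditioned on $[-d,d]$. By (11), $c=\operatorname{Var}_\nu X<d^2/3$.

Let $g_\ell\propto e^{-\ell x}$ on $[-d,d]$, and let $\Psi(\ell,\mu,\sigma)$ be its log affinity. By symmetry, the gradient of $\Psi$ in $(\ell,\mu)$ vanishes at $(0,0,\sigma)$ for every $\sigma$. At $(0,0,1)$, the Hessian in $(\ell,\mu)$ is the quadratic form

$$c(\mu-A\ell)^2-\mu^2-\frac{Ad^2}{3}\ell^2=-A(\mu+c\ell)^2-A\left(\frac{d^2}{3}-c\right)\ell^2 .$$

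This form is negative definite. Near $(0,0,1)$, and for $\ell\ne0$, we therefore have

$$\Psi(\ell,\mu,\sigma)<\Psi(0,0,\sigma)\le\log\rho_A(g_0).$$

The optimal parameter for $g_\ell$ tends to $(0,1)$ as $\ell\to0$. Hence $\rho_A(g_\ell)<\rho_A(g_0)$ for small $\ell\neq0$.

**Step 5: the equality case and the constant.** Let $g$ be any minimizer. Steps 1–4 show that $g^\downarrow$ is exponential, so $d_t$ is affine in $\log t$. The functions $d_t+a_t$ and $d_t-a_t$ are concave in $\log t$ and have an affine sum, so both are affine. Thus $a_t=a+\eta d_t$, where $|\eta|\le1$ by nestedness.

If $|\eta|<1$, the choice $\mu'=a+\eta\mu$ makes (13) strict for almost every $t$. Then $\rho_A(g)>\rho_A(g^\downarrow)$, which is impossible. Hence $|\eta|=1$, and $g$ is a one-sided exponential density.

Finally, write $g=\ell e^{-\ell x}$ on $(0,\infty)$, scaled so that the optimal parameter is $(m,1)$. Set $u=A\ell$ and $z=m-u$. Then $\nu(x)=\phi(x-z)/\Phi(z)$ for $x>0$. By the formulas for the mean and variance of a truncated normal law, (11) is equivalent to (2).

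Conversely, every solution of (2) yields a stationary point for an exponential density. The ratio $\mu/\sigma=m$ does not depend on the scale of that density, so Lemma A.1 determines $m$. It therefore also determines $u=A/m$ and $z$.

Since $g(0)=1/m$ and $\nu(0)=A/m$, we conclude that

$$\rho_A(g)=\frac{g(0)^Af_{m,1}(0)^c}{\nu(0)}=\frac{m^{c}}{A}(2\pi c)^{-c/2}e^{-m^2/2}.$$

This is (3). ∎

*Derivation of (9).* By uniqueness of the optimal normal density, the envelope theorem applies and gives

$$\frac{d}{dA}\log\rho^*(A)=E_\nu\log\frac{g}{f_{m,1}}=\frac12\log\frac{2\pi c}{em^2}.$$

On the line $\lambda=-1/2$ we have $A=B=s/2$, and (1) gives $d\log\kappa/d\alpha=\frac14\log(A/c)$. Combining the two, with $dA/d\alpha=1/2$, gives (9).

### A.4. Proofs of (4) and Theorem 4.2

The Rényi divergence $R_A(\theta)=-c^{-1}\log\int g^Af_\theta^c$ is nondecreasing in $A$, and it converges to $\int g\log(g/f_\theta)$ as $A\uparrow1$ [19]. The minimum of this limit over $\theta$ is $D(g)$. Hence $\min_\theta R_A$ is nondecreasing in $A$ and at most $D(g)$.

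If $d<D(g)$, the sets $\{\theta:R_A(\theta)\le d\}$ are compact by Lemma 2.1(a). They decrease with $A$ and have empty intersection, so they are empty for $A$ near one. This proves (4).

In particular, $\rho_A(g)\ge e^{-cpD_*}$ for every log-concave $g$ on $\mathbb R^p$. Condition (8) states that $\log\kappa\ge cD_*$. It implies $\kappa^p\rho_A(g)\ge1>B/s$, and part (a) follows from Proposition 2.2.

In part (b), we have $c_j=|\lambda_j|(1-\alpha_j)$, so

$$\frac{\log\kappa_j}{c_j}\longrightarrow\frac{\tau-\log(1+\tau)}2=:d_\tau .$$

If $\tau>\tau_*$, then $d_\tau>D_*$, and (8) holds for large $j$.

If $\tau<\tau_*$, choose a log-concave $g$ on some $\mathbb R^q$ with $D(g)>qd_\tau$. By (4), $\kappa_j^q\rho_{A_j}(g)<1$ for all large $j$. Fix such a $j$. The densities $g^{\otimes k}$ are log-concave, and Lemma 2.1(c) gives

$$\kappa_j^{qk}\rho_{A_j}(g^{\otimes k})=\{\kappa_j^q\rho_{A_j}(g)\}^k\longrightarrow0\qquad\text{as }k\to\infty .$$

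Both parts of Proposition 2.2 therefore apply for large $k$. ∎

## References

[1] Basu, A., Harris, I.R., Hjort, N.L. and Jones, M.C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika* **85** 549–559.

[2] Bobkov, S. and Madiman, M. (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inform. Theory* **57** 4940–4954.

[3] Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22** 366–389.

[4] Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* **214** 410–427.

[5] Cressie, N. and Read, T.R.C. (1984). Multinomial goodness-of-fit tests. *J. Roy. Statist. Soc. Ser. B* **46** 440–464.

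[6] Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* **11** 896–904.

[7] Dümbgen, L., Samworth, R. and Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. *Ann. Statist.* **39** 702–730.

[8] Ghosh, A. and Basu, A. (2014). The minimum $S$-divergence estimator under continuous models: The Basu–Lindsay approach. arXiv:1408.1239.

[9] Ghosh, A., Harris, I.R., Maji, A., Basu, A. and Pardo, L. (2017). A generalized divergence for statistical inference. *Bernoulli* **23** 2746–2783.

[10] Kim, A.K.H. and Samworth, R.J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* **44** 2756–2779.

[11] Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* **35**. arXiv:2412.15044.

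[12] Lee, H., Pabbaraju, C., Sevekari, A. and Risteski, A. (2022). Pitfalls of Gaussians as a noise distribution in NCE. arXiv:2210.00189.

[13] Melbourne, J., Nayar, P. and Roberto, C. (2023). Minimum entropy of a log-concave variable for fixed variance. arXiv:2309.01840.

[14] OpenAI (2026). A sharp entropy bound and the simplex inequality for isotropic constants. Preprint, github.com/openai/math.

[15] Paouris, G. and Pathak, R. (2026). Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522.

[16] Roy, S., Basu, S., Ghosh, A. and Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.

[17] Roy, S., Sarkar, A., Ghosh, A. and Basu, A. (2023). Asymptotic breakdown point analysis for a general class of minimum divergence estimators. arXiv:2304.07466.

[18] Tamura, R.N. and Boos, D.D. (1986). Minimum Hellinger distance estimation for multivariate location and covariance. *J. Amer. Statist. Assoc.* **81** 223–229.

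[19] van Erven, T. and Harremoës, P. (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inform. Theory* **60** 3797–3820.
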